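# BISECTION SEARCH WITH DECEPTIVE RESPONSES: THE BREAKDOWN POINT OF PROBABILISTIC BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic bisection algorithm (PBA) locates a point $X^*\in[0,1]$ from left/right responses that it assumes to be correct independently with probability $p$. We ask how many wrong responses it survives when an adversary decides where they occur. For every $p$ we find the critical fraction exactly, both for the posterior median and for the posterior mode. The mode does strictly better, and no estimator based on the same queries improves on it. Both fractions are explicit in terms of the rotation number of a circle map. The fraction for the median vanishes precisely when $2p$ is the golden ratio or another multinacci number, and then a single lie is fatal. Below the critical fraction the worst-case error decays geometrically, and for all but countably many $p$ we determine the exponent. For the same $p$, every error sequence with limiting frequency $1-p$ gives convergence at the capacity rate, uniformly in $X^*$.

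**Key words.** probabilistic bisection, search with lies, breakdown point, rotation number, worst-case analysis

**AMS subject classifications.** 68W40, 62F35, 37E45, 94A24

## 1. Introduction

A bisection search locates an unknown point $X^*\in[0,1]$ by asking an oracle on which side of a chosen point it lies. Horstein's probabilistic bisection algorithm (PBA) [5] is designed for an oracle that is correct with probability $p\in(1/2,1)$, independently at each call. It maintains a posterior density and uses its median $X_n$ as both the next query and the current estimate.

The posterior density at $X^*$ depends only on the number of wrong responses. One might therefore expect their timing to be unimportant. Timing is a concern in settings such as the following:

(i) A jammer on a feedback link chooses which bits to corrupt.

(ii) A scanner works for most of a run and then sticks on one response.

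(iii) A simulation oracle has a stable error rate but dependent errors.

Under independent errors, Waeber, Frazier, and Henderson [15] proved that $\mathbb E|X^*-X_n|$ decays geometrically for a target drawn from the prior, and they asked for guarantees at a fixed target. Shayevitz and Feder [12] showed that the scheme achieves capacity. The recent paper [8] obtains a geometric rate by following the oscillation of the queries around the target.

Adversarial errors have a large literature of their own [7], concerned with designing algorithms for the purpose. With arbitrary questions the best tolerable fraction of lies is $1/3$ [2], and the optimal rates are known [2, 16]. Comparison questions are treated in [3, 9]. A randomized modification of Horstein's scheme handles individual noise sequences with high probability [11]. Closest to our work, Schalkwijk [10] noticed that the medians follow regular paths for certain special $p$, and used this to build codes on a restricted set of message points; see also [14]. To our knowledge, the tolerance of the unmodified PBA has not been studied.

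In this paper we determine it. For example, take $p=0.6$, so that the PBA is designed for 40% errors. Its median is defeated by 10.1% of lies, and a worst oracle is the stuck scanner in (ii). Reporting the posterior mode raises the threshold to 26.5%, which is optimal for these queries. Yet every error sequence with a limiting frequency below 44.9% leaves the median geometrically convergent, for all targets simultaneously. The dependence on $p$ is irregular: the median tolerates 9.6% of lies at $p=0.8$, not a single lie at $p=(1+\sqrt5)/4\approx0.809$, and 19.7% at $p=0.9$. The fatal values of $p$ are those of Schalkwijk.

Sections 2 and 3 describe the problem and the algorithm. Section 4 determines how rarely a truthful oracle can give one of the two responses. Section 5 contains the main result and its proof, and section 6 lists open questions. Proofs for sections 3 and 4 are in the appendix. We write $z^+=\max(z,0)$, and $K$ denotes a finite constant that may change from line to line.

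## 2. Problem statement

Fix $p\in(1/2,1)$ and put
$$q=1-p,\qquad a=\ln(2p),\qquad b=-\ln(2q),\qquad \gamma=a+b,\qquad \rho=a/\gamma .$$
Since $4pq<1$, we have $0<a<b$ and $\rho<1/2$.

The query $X_k$ receives a response $Z_k\in\{-1,+1\}$. The *correct* response for a point $x$ is $+1$ if $x\ge X_k$ and $-1$ otherwise. The other response is a *lie* for $x$. Let $L_n(x)$ be the number of lies for $x$ among $Z_0,\dots,Z_{n-1}$.

The worst-case error of an estimator $\hat X_n$ against $L$ lies is
$$W(n,L)=\sup\{|\hat X_n-X^*| : X^*\in[0,1],\ (Z_k)_{k<n}\in\{-1,+1\}^n,\ L_n(X^*)\le L\}.$$
Borrowing a term from robust statistics [4], we define the *breakdown point* as the infimum of those $r\ge0$ for which $W(n,\lfloor rn\rfloor)$ does not tend to $0$.

A *stretch* $[i,j]$ consists of the responses $Z_i,\dots,Z_{j-1}$. Its length is denoted by $m=j-i$, and its numbers of responses $+1$ and $-1$ by $N^+$ and $N^-$.

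## 3. The probabilistic bisection algorithm

### 3.1. Updating process

Let $f_0$ be the uniform density. (A change of variables extends our theorems to any prior density bounded away from $0$ and $\infty$.) The PBA queries the median $X_k$ of $f_k$. It then multiplies $f_k(x)$ by $2p$ if $Z_k$ is correct for $x$, and by $2q$ otherwise. Hence
$$f_n(x)=e^{\gamma(\rho n-L_n(x))}.$$
A *mode* is any maximizer of $f_n$. It has at most as many lies as $X^*$.

As in [12, 15], we follow the distribution functions $F_k$. They satisfy $F_{k+1}=\varphi_{Z_k}\circ F_k$, where
$$\varphi_-(u)=\min\{2pu,\,1-2q(1-u)\},\qquad \varphi_+(u)=\max\{2qu,\,1-2p(1-u)\}.$$
Both maps change slope at $1/2$. *Reflection* replaces every point $x$ by $1-x$ and every response by its negative. It preserves the lies for $x$ if $x$ is not a query point.

Call $p$ *resonant* if some nonempty composition of $\varphi_+$ and $\varphi_-$ fixes $1/2$, that is, if the PBA can query the same point twice.

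**LEMMA 3.1.** *If $p$ is resonant, then $2p$ is an algebraic integer. In particular, only countably many $p$ are resonant, and no rational $p$ is.*

### 3.2. A scale on which distances never shrink

Define
$$y(u)=\ln(2u)\quad(0<u\le1/2),\qquad y(u)=-\ln(2-2u)\quad(1/2\le u<1).$$
The next lemma is a two-point form of the domination argument in [15, Proposition 5.3].

**LEMMA 3.2.** *Let $0<x'<x<1$. Put $Y_k=y(F_k(x'))$, $V_k=y(F_k(x))$, and $\Delta_k=V_k-Y_k$.*

(a) *On every stretch $[i,j]$, $N^-\ge\rho m+(Y_j-Y_i)/\gamma$.*

(b) *The sequence $(\Delta_k)$ is nondecreasing, and $\Delta_k\ge2(F_k(x)-F_k(x'))$.*

(c) *If $Z_k=-1$ and $[Y_k,V_k]\cap[-a,0]$ has length $\mu$, then $\Delta_{k+1}\ge\Delta_k+\mu^2/2$.*

## 4. The least frequency of a response

Posterior mass far to the left of the queries is reduced only by the response $+1$. We therefore need the least frequency with which a truthful oracle gives that response. It is
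$$\theta=\sup\Big\{\alpha\ge0:\ \sum_{k\ge1}\frac{\lfloor k\alpha\rfloor}{(2p)^k}\le\frac{2pq}{(p-q)^2}\Big\}.\tag{4.1}$$
We show in the appendix that $\theta$ is the rotation number of
$$T(\xi)=\lfloor\xi\rfloor+\min\{2p(\xi-\lfloor\xi\rfloor),\,1\}+q.\tag{4.2}$$
Using a map with a flat piece to find an extreme frequency is a standard device [1, 13]. Series like (4.1) are familiar from contracted rotations [6].

**THEOREM 4.1.** (a) *There is a nondecreasing function $H:(0,1]\to\mathbb R$ such that, on every stretch $[i,j]$ containing $\ell$ lies for a point $x>0$,*
$$N^+\ge\theta(m-\ell)+H(F_i(x))-H(F_j(x)).$$

(b) *There is a point $x_0\in[q,p)$ such that, if all responses are correct for $x_0$, then for every $k$ we have $F_k(x_0)\in[q,p)$ and $|N^+-\theta k|\le2$ on $[0,k]$.*

A *multinacci number* is the root in $(1,2)$ of $z^k=z^{k-1}+\dots+z+1$ for some $k\ge2$.

**PROPOSITION 4.2.** *We have $\rho\le\theta\le1/\lfloor1/\rho\rfloor\le1/2$. The following are equivalent: $\theta=\rho$; $1/\rho$ is an integer; $2p$ is a multinacci number. As a function of $p$, $\theta$ is continuous, equals $1/2$ for $p\le1/\sqrt2$, and is locally constant on a dense open set.*

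## 5. Main result: The breakdown points of the median and the mode

Define
$$r_{\rm med}=1-\frac\rho\theta,\qquad r_{\rm mode}=\frac{\theta\rho}{\theta+\rho-r_{\rm med}}.$$

**THEOREM 5.1.** *Let $W$ be the worst-case error of the median and $r=r_{\rm med}$, or let $W$ be that of a mode and $r=r_{\rm mode}$.*

(a) *If $r>0$, there are $c>1$ and $K$ such that, for all $n,L\ge0$,*
$$K^{-1}(2p)^{-(n-L/r)^+}\le W(n,L)\le K\,c^{-(n-L/r)^+}.\tag{5.1}$$

(b) *If $p$ is not resonant, then $c$ can be any number in $(1,2p)$, with $K$ depending on $p$ and $c$.*

(c) *The lower bound with $r=r_{\rm mode}$ holds for every estimator computed from the responses to the PBA's queries.*

(d) *We have $0\le r_{\rm med}<r_{\rm mode}<1/3$. Moreover, $r_{\rm med}=0$ exactly when $2p$ is a multinacci number, and then the median has $\inf_{n\ge1}W(n,1)>0$.*

Thus $r$ is the breakdown point. When $r>0$ the threshold is sharp to an additive constant, since $W(n,L)\to0$ if and only if $rn-L\to\infty$. For nonresonant $p$, each lie cancels $1/r$ queries in the exponent.

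Some values follow. In each case $\theta$ can be read off from the orbit of $q$ under $T$, which is periodic modulo $1$.

| $p$ | 0.51 | 0.6 | 0.7 | 0.75 | 0.8 | $(1+\sqrt5)/4$ | 0.9 | 0.95 |
|---|---|---|---|---|---|---|---|---|
| $\theta$ | 1/2 | 1/2 | 1/2 | 3/7 | 3/8 | 1/3 | 1/3 | 1/4 |
| $\rho$ | .495 | .450 | .397 | .369 | .339 | 1/3 | .268 | .218 |
| $r_{\rm med}$ | .010 | .101 | .206 | .139 | .096 | 0 | .197 | .128 |
| $r_{\rm mode}$ | .251 | .265 | .287 | .240 | .206 | 1/6 | .221 | .160 |

*Sketch of proof of Theorem* 5.1. After $m$ correct responses for $x_0$, the mass far to its left has shrunk by a factor of order $e^{-\gamma(\theta-\rho)m}$. Each further response $-1$ multiplies that mass by $e^{\gamma\rho}$. About $(\theta/\rho-1)m$ lies therefore undo the whole search, and they form a fraction $r_{\rm med}$ of the run.

To exclude cheaper attacks, we follow the posterior mass between the target and the final estimate. While this mass is small, few queries split it and it grows at a known rate. Once it is large, the adversary could try to drive the median back and forth across it, saving a bounded number of lies on each trip. But every trip widens the interval on the $y$-scale, permanently, and so makes later trips more expensive.

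### 5.1. Proof of the main result

For $w\in[1/2,1]$ put $r(w)=w\,r_{\rm med}+(1-w)\rho$, and let $w_0=r_{\rm mode}/\theta$. Proposition 4.2 gives $1/\theta>1/\rho-1$, which is equivalent to $r_{\rm med}<\rho$. Also $r_{\rm med}\ge\theta-\rho\ge0$, and
$$1/w_0-(1+\theta)=(1-\theta)(1+1/\theta-1/\rho)>0.$$
These facts and direct substitution yield
$$r(w)<\rho,\qquad \tfrac12\le w_0<\frac1{1+\theta},\qquad r(w_0)=\theta w_0=r_{\rm mode}.\tag{5.2}$$
In particular, $r_{\rm med}<r_{\rm mode}<\theta/(1+\theta)\le1/3$.

Fix $n$ responses and points $0<x'<x<1$ different from $X_0,\dots,X_n$. In addition to the notation of Lemma 3.2, put
$$A_k=F_k(x'),\qquad U_k=F_k(x),\qquad G_k=U_k-A_k,$$
$$M_k=r(w)k-wL_k(x)-(1-w)L_k(x').$$
On a stretch, $\ell$ and $\ell'$ count the lies for $x$ and $x'$, and $\bar\ell=w\ell+(1-w)\ell'$. Our aim is to bound $M_n$ in terms of $G_0=x-x'$. We first treat the part of the run after $G_k$ has become large.

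**PROPOSITION 5.2.** *Let $0<\varepsilon\le\min(a,q)$, $t\le n$, and $G_t\ge\varepsilon$. Then $M_n-M_t\le K$, with $K$ depending only on $p$ and $\varepsilon$, in each of the following cases:*

(a) *$w=1$ and $X_n<x'$;*

(b) *$w=w_0$, and the last of $X_t,\dots,X_n$ outside $(x',x)$, if there is one, lies to the left of $x'$.*

*Proof.* Call a nonempty stretch $[i,j]$ a *passage* if $U_i\ge\varepsilon$, $A_k<1/2$ for $i\le k<j$, and $A_j>1/2$. On a passage, $\ell'=N^+$ and
$$A_j=A_ie^{\gamma(\rho m-N^+)}\in(1/2,p).$$
Hence $\rho m-|Y_i|/\gamma-1\le N^+\le\rho m-|Y_i|/\gamma$. Theorem 4.1(a) gives
$$\ell\ge m-\big(N^++H(1)-H(\varepsilon)\big)/\theta .$$
Since $\theta\le1/2$, we obtain
$$\ell\ge r_{\rm med}\,m+2|Y_i|/\gamma-K,\qquad \ell'\ge\rho m-|Y_i|/\gamma-1.$$
Every passage therefore satisfies
$$\bar\ell\ge r(w)m+(3w-1)|Y_i|/\gamma-K,\qquad \ell+\ell'\ge(r_{\rm med}+\rho)m-K.\tag{5.3}$$

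If $X_t,\dots,X_n$ all lie in $(x',x)$, we are in case (b). Then $\ell+\ell'=m$ on $[t,n]$, so $\bar\ell\ge(1-w_0)m\ge r(w_0)m$ by (5.2), and we are done.

Otherwise let $\sigma_1$ be the first $k\ge t$ with $A_k>1/2$. Let $\tau_i$ be the first $k>\sigma_i$ with $U_k<1/2$, and let $\sigma_{i+1}$ be the first $k>\tau_i$ with $A_k>1/2$. By hypothesis, the last of these times not exceeding $n$ is one of the $\sigma_i$. Call it $\sigma$.

A quantile that has just crossed $1/2$ lies in $(q,p)$. Together with $G_t\ge\varepsilon$, this shows that $U_t$, $U_{\tau_i}$, and $1-A_{\sigma_i}$ are all at least $\varepsilon$. In particular $Y_{\sigma_i}\le K$. The stretch $[t,\sigma_1]$ is empty or a passage, so $M_{\sigma_1}\le M_t+K$.

The stretch $[\sigma_i,\tau_i]$ is a reflected passage, so the second inequality in (5.3) holds on it. Lemma 3.2(a) also gives $\ell=N^-\ge\rho m-|Y_{\tau_i}|/\gamma-K$ there. Since $w\ge1/2$ and $\rho>r_{\rm med}$,
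$$\bar\ell=(1-w)(\ell+\ell')+(2w-1)\ell\ge r(w)m-(2w-1)|Y_{\tau_i}|/\gamma-K.$$
Adding the first inequality in (5.3) for the passage $[\tau_i,\sigma_{i+1}]$ gives
$$M_{\sigma_{i+1}}-M_{\sigma_i}\le K-w|Y_{\tau_i}|/\gamma\le K-\Delta_{\tau_i}/(2\gamma).\tag{5.4}$$

Now follow the point whose $y$-coordinate at time $\tau_i$ is midway between $Y_{\tau_i}$ and $V_{\tau_i}$. By Lemma 3.2(b), $\Delta_{\tau_i}\ge2\varepsilon$, and this point stays at $y$-distance at least $\varepsilon$ from both ends. Its coordinate becomes positive during $[\tau_i,\sigma_{i+1}]$. At that step the response is $-1$ and the coordinate starts in $(-a,0]$, so Lemma 3.2(c) applies with $\mu\ge\varepsilon$. Thus $\Delta_{\tau_i}\ge(i-1)\varepsilon^2/2$. The positive parts of the bounds (5.4) consequently have a bounded sum, and $M_\sigma\le M_t+K$.

On the remaining stretch $[\sigma,n]$ we have $U_k>1/2$, so $\ell=N^-$. In case (a), $Y_n>0$ and Lemma 3.2(a) give $\ell\ge\rho m-K$. In case (b), the reflection of Theorem 4.1(a), applied to $x'$, gives $\ell\ge\theta(m-\ell')-K$. By (5.2),
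$$\bar\ell\ge\theta w_0m+(1-w_0-\theta w_0)\ell'-K\ge r(w_0)m-K.$$
In both cases $M_n\le M_\sigma+K$. $\square$

The next proposition covers the earlier part of the run.

**PROPOSITION 5.3.** *Fix $w\in[1/2,1]$ and write $r=r(w)$. There are $\varepsilon\in(0,\min(a,q)]$ and $K$, depending only on $p$ and $w$, such that if $t\le n$ and $G_k<\varepsilon$ for all $k<t$, then*
$$M_t\le K\big(1+\ln(1/G_0)\big).$$
*If $p$ is not resonant, $r>0$, and $1<c<2p$, then $\varepsilon$ can be chosen so that*
$$M_t\le r\big(\gamma+\ln(1/G_0)\big)/\ln c .$$

*Proof.* Call step $k$ a *split* if $A_k<1/2<U_k$. A split is a lie for exactly one of $x,x'$, and it multiplies $G_k$ by at least $2q$. Any other step is either correct for both points and multiplies $G_k$ by $2p$, or a lie for both and multiplies it by $2q$. On a stretch containing $B$ splits, therefore,
$$\ln(G_j/G_i)\ge\gamma(\rho m-\bar\ell-B)=\gamma\big(M_j-M_i+(\rho-r)m-B\big).\tag{5.5}$$

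Given an integer $m_0$, take $\varepsilon$ so small that every composition of fewer than $m_0$ maps $\varphi_\pm$ either fixes $1/2$ or moves it by at least $\varepsilon$. For a split $i$ put $C_k=F_k(X_i)$, so that $C_i=1/2$ and $A_k<C_k<U_k$. If $j$ is another split with $i<j<t$ and $j-i<m_0$, then $|C_j-1/2|<\varepsilon$, and hence $C_j=1/2$.

*Nonresonant $p$.* The splits before $t$ are then at least $m_0$ steps apart. Choose $m_0$ so that $\lambda=a-\gamma/m_0\ge\max(\ln c,\gamma r)$, which is possible because $r<\rho$. On $[0,t]$, (5.5) gives
$$\ln(1/G_0)\ge\lambda t-\gamma\bar\ell-\gamma\ge\lambda M_t/r-\gamma .$$
This proves the second assertion.

*General $p$.* Take $m_0\ge2/(\rho-r)$ and put $\eta=-\ln(1-2\varepsilon)$. At each split before $t$,
$$2G_k\le\Delta_k\le2e^\eta G_k.\tag{5.6}$$
Decrease $\varepsilon$ so that $\eta\le\gamma$, and so that every product of fewer than $m_0$ factors $2p$ or $2q$ that exceeds $1$ is at least $e^{2\eta}$. We claim that consecutive splits $i<j<t$ satisfy
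$$M_j-M_i\le K\ln(\Delta_j/\Delta_i).\tag{5.7}$$

If $m\ge m_0$, this follows from (5.5), with $B=1$, and (5.6). Suppose $m<m_0$, so that $C_j=1/2$. Let $\ell_0$ be the number of lies in $[i+1,j]$, which is the same for $x$, $x'$, and $X_i$. Then
$$G_j/G_i\ge J:=(2p)^{m-\ell_0-1}(2q)^{\ell_0+1}.$$
If $J>1$, then $\ln(\Delta_j/\Delta_i)\ge\eta$ and $M_j-M_i\le m_0$, which gives (5.7).

Suppose $J\le1$. The quantity $\min(C_k,1-C_k)$ equals $q$ at time $i+1$ and $1/2$ at time $j$. A lie multiplies it by $2q$. A correct response multiplies it by at most $2p$, and by strictly less if $C_k$ jumps across $1/2$. It follows that $J=1$, so $\ell_0+1=\rho m$, and that $C_k$ stays on one side of $1/2$ for $i<k<j$.

If that side is the left, then $Z_i=+1$ is correct for $X_i$, and $N^+=\ell_0+1$ on $[i,j]$. Theorem 4.1(a), applied to $X_i$, gives $\rho m\ge\theta(m-\ell_0)$, that is, $\ell_0\ge r_{\rm med}\,m$. The same inequality holds for the right side, by applying this argument to the negated responses. Since step $i$ is a lie for one of $x,x'$ and $w\ge1/2$,
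$$\bar\ell\ge w\ell_0+(1-w)(\ell_0+1)\ge rm .$$
Thus $M_j\le M_i$, and (5.7) follows from Lemma 3.2(b).

If there is no split before $t$, (5.5) proves the proposition directly. Otherwise let $i$ and $j$ be the first and last such splits. By (5.5) and by summing (5.7),
$$M_i\le\frac{\ln(1/G_0)}\gamma,\qquad M_j-M_i\le K\ln\frac{\Delta_j}{\Delta_i},\qquad M_t-M_j\le1+\frac{\ln(1/G_j)}\gamma .$$
Finally, $2G_0\le\Delta_i\le\Delta_j\le2e^\eta G_j\le2e^\eta$, so each term is at most $K(1+\ln(1/G_0))$. $\square$

It remains to construct matching attacks.

**PROPOSITION 5.4.** *Let $x_1=(q/2)e^{-2\gamma}$. There is a constant $K_1$ such that, for all sufficiently large $n$:*

(a) *some $n$ responses have $L_n(x_0)\le r_{\rm med}\,n+K_1$ and $X_n<x_1$;*

(b) *some $n$ responses and some point $x_2\le x_1$ have $\max\{L_n(x_0),L_n(x_2)\}\le r_{\rm mode}\,n+K_1$.*

*Proof.* Begin with $m$ correct responses for $x_0$. By Theorem 4.1(b) and induction, for $k\le m$,
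$$x_1e^{-2\gamma-\gamma(\theta-\rho)k}\le F_k(x_1)=x_1e^{\gamma(\rho k-N^+)}\le q/2,$$
where $N^+$ refers to $[0,k]$. Each response $-1$ raises $y(F_k(x_1))$ by at least $a$; see (A.1). We can therefore append $j=(\theta/\rho-1)m+O(1)$ responses $-1$ and obtain $F_{m+j}(x_1)\ge p$.

For (a), choose $m=\rho n/\theta+O(1)$ with $m+j\le n$, and let all remaining responses be $-1$. There are at most $n-m$ lies for $x_0$.

For (b), choose $m=\lfloor w_0n\rfloor$. Then $m'=n-m-j=(1-\theta w_0/\rho)n+O(1)$, which is positive for large $n$ by (5.2). Let
$$\tilde x=F_{m+j}^{-1}(1-x_0)\le x_1 .$$
Finish with the negatives of the first $m'$ correct responses for $x_0$. In this last phase the quantiles of $\tilde x$ reflect those of $x_0$ in its truthful run. Choose $x_2<\tilde x$ so that no query lies in $(x_2,\tilde x)$. Every response of the last phase is then correct for $x_2$.

The middle phase also contains no lie for $x_2$. Such a lie would mean $F_k(\tilde x)>1/2$ and would force $F_{m+j}(\tilde x)>p\ge1-x_0$. The lies for $x_2$ are thus the responses $+1$ of the first phase, and they number $\theta m+O(1)=r_{\rm mode}\,n+O(1)$.

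Since $x_0>x_2$, only responses $-1$ in the last two phases can be lies for $x_0$. Their number is
$$j+\theta m'+O(1)=\Big[\Big(\frac\theta\rho-1\Big)w_0+\theta\Big(1-\frac{\theta w_0}\rho\Big)\Big]n+O(1).$$
The bracket equals $\theta w_0$, because $w_0(\theta+\rho-1+\rho/\theta)=\rho$. $\square$

*Proof of Theorem* 5.1. *Upper bounds.* Moving a point slightly to the right, or moving the point $1$ slightly to the left, changes none of its first $n$ lies. We may thus work with points in $(0,1)$ different from $X_0,\dots,X_n$, and reflect freely.

For the median, take $w=1$ and $x=X^*$. Reflect if necessary so that $X_n<x$, and take $x'\in(X_n,x)$ arbitrarily close to $X_n$. For a mode different from $X^*$, take $w=w_0$ and let $x'<x$ be these two points. Reflect if necessary so that the last of $X_0,\dots,X_n$ outside $(x',x)$, if any, lies to the left of $x'$. In both cases $M_n\ge rn-L$.

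Take $\varepsilon$ from Proposition 5.3. Let $t$ be the first time up to $n$ with $G_t\ge\varepsilon$, or $t=n$ if there is none. Proposition 5.2 gives $rn-L\le M_t+K$. The two bounds of Proposition 5.3 now give the upper bounds in (a) and (b), since $G_0=x-x'$ and $W\le1$.

*Lower bounds.* For $u<p$, an initial string of $k$ responses $-1$ is correct for $(2p)^{-k}u$, and it gives $F_k((2p)^{-k}u)=u$. Prefixing this string to an attack therefore scales its points by $(2p)^{-k}$ and adds no lies.

Put $n_1=\min\{n,\lfloor(L-K_1)/r\rfloor\}$, so that $n-n_1\le(n-L/r)^++K$. If $n_1$ is large enough for Proposition 5.4, prefix $n-n_1$ responses to the attack of length $n_1$. Since $x_0-x_1\ge q/2$, we obtain $W(n,L)\ge(q/4)(2p)^{-(n-n_1)}$. In the second attack both points are admissible targets for the same responses, so this bound applies to every estimator.

If $n_1$ is not large enough, then $n\le(n-L/r)^++K$. The string of $n$ responses $-1$ is correct for both $0$ and $(2p)^{-n}/2$, so every estimator has $W(n,L)\ge(2p)^{-n}/4$. This proves (a)–(c).

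*Part* (d). By (5.2) and Proposition 4.2, only the last claim remains. Let $d=1/\rho$ be an integer, so that $2q(2p)^{d-1}=1$. The correct responses for $X^*=1/2$ repeat a block consisting of one $+1$ followed by $d-1$ responses $-1$. After each block, $F_k(u)=u$ on $[0,1/2]$. A single lie after any number of blocks moves the median to $1/(4p)$. Prefixing fewer than $d$ responses $-1$ covers every $n\ge1$. $\square$

### 5.2. Consistency when the lies have a limiting frequency

The attack on the median concentrates its lies at the end of the run. We now show that lies arriving at a steady rate are tolerated up to the larger fraction $\rho$. As in [15], let a sequence $Q_k\in\{0,1\}$ specify whether response $k$ is correct ($Q_k=1$) or a lie. Here that sequence is deterministic.

**THEOREM 5.5.** *Suppose that $p$ is not resonant and that the zeros of $(Q_k)$ have limiting frequency $\nu$. Then*
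$$\lim_{n\to\infty}\frac1n\ln\sup_{X^*\in[0,1]}|X_n-X^*|=-\gamma(\rho-\nu)^+ .$$

*Proof.* Put $R=\gamma(\rho-\nu)$ and $S_k=\gamma(\rho k-L_k(X^*))$. The sequence $(S_k)$ does not depend on $X^*$, and $\max_{k\le n}|S_k-Rk|=o(n)$. All error terms below are uniform in $X^*$.

For $X^*=0$ and $u=\frac12\exp(-\max_{k\le n}S_k)$, we have $F_k(u)=ue^{S_k}\le1/2$ for all $k\le n$. Thus $X_n\ge u$. This proves the lower bound, and the whole theorem if $R\le0$.

Let $R>0$. Choose $X_n<x'<x$ as in the proof of Theorem 5.1. Fix $m_0$, and choose $\varepsilon$ as in Proposition 5.3 so that splits before $t$ are at least $m_0$ steps apart. Here $t$ is again the first time with $G_t\ge\varepsilon$, or $n$ if there is none. By (5.5) with $w=1$,
$$\ln(1/G_0)\ge S_t-\gamma(1+n/m_0).$$
Since $m_0$ is arbitrary, it suffices to prove $n-t=o(n)$. Assume $t<n$. If $U_k>1/2$ for all $t\le k\le n$, Lemma 3.2(a) gives $S_n-S_t\le Y_t\le y(1-\varepsilon)$, and the claim follows.

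Otherwise $V_k$ changes sign during $[t,n]$. Call such a step a *crossing*, and let $N$ be the number of crossings in that stretch. The quantity $|V_k|+S_k$ is unchanged at all other steps. A crossing has $|V_{k+1}|\le b$ and raises this quantity by at most $\gamma$.

Starting from the last crossing, we find $V_n\le b+o(n)$. Since $Y_n>0$, it follows that $\Delta_t\le\Delta_n=o(n)$. Also $y(\varepsilon)\le V_t\le y(1-\varepsilon)+\Delta_t$. Hence
$$\gamma N\ge S_n-S_t-|V_t|\ge R(n-t)-o(n).$$

At least half of the crossings are upward, because the last one is. Fix $m_1$. By nonresonance and continuity, there is $\omega>0$ such that no nonempty composition of fewer than $m_1$ maps $\varphi_\pm$ takes a point of $I=[1/2,1/2+\omega]$ into $I$. At most $1+n/m_1$ upward crossings therefore have $U_{k+1}\in I$.

Each other upward crossing has $Z_k=-1$ and $-a+\ln(1+2\omega)<V_k<0$. Lemma 3.2(c) applies to it with $\mu\ge\min\{2\varepsilon,\ln(1+2\omega)\}$. Since $\Delta_n=o(n)$, there are only $o(n)$ such crossings. Thus $N\le2n/m_1+o(n)$ for every $m_1$, and $n-t=o(n)$. $\square$

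Taking $\nu=q$ and applying the ergodic theorem gives the following.

**COROLLARY 5.6.** *Let $p$ be nonresonant, and let $(Q_k)$ be stationary and ergodic with $\mathbb P(Q_0=1)=p$. Then, almost surely,*
$$\sup_{X^*\in[0,1]}|X_n-X^*|=2^{-n(1+p\log_2p+q\log_2q)+o(n)}.$$

The exponent is the capacity of the channel, which is also the entropy reduction per query in [15, Theorem 4.1]. It is attained without independence or randomization, and even if the target is chosen after the entire error sequence has been seen.

## 6. Summary and future research

We have determined the fraction of adversarial lies that the PBA tolerates. It is governed by the rotation number $\theta$, which measures how slowly a truthful oracle can remove posterior mass from one side of the target. Reporting the mode instead of the median requires no additional queries and gives the largest breakdown point that these queries allow.

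Three questions remain open:

(i) For resonant $p$, Theorem 5.1 gives the breakdown points and a geometric rate below them, but not the best constant $c$.

(ii) Our adversary chooses the target. What is the breakdown point at a Lebesgue-typical target?

(iii) How many adversarial lies can be tolerated on top of independent errors?

## Appendix. Additional proofs

Throughout the appendix, $\beta=2p$, so that $\beta-1=p-q$.

*Proof of Lemma* 3.1. Each response replaces $v=2u$ by one of $\beta v$, $(2-\beta)v$, $2-\beta(2-v)$, and $2-(2-\beta)(2-v)$. Starting from $v=1$, the result of $m\ge1$ responses is an integer polynomial in $\beta$ of degree $m$ with leading coefficient $\pm1$. If it equals $1$, then $\beta$ is an algebraic integer. No rational number in $(1,2)$ is one. $\square$

*Proof of Lemma* 3.2. A response $-1$ changes the coordinate $v=y(u)$ by $D(v)$, and a response $+1$ changes it by $-D(-v)$, where
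$$D(v)=\begin{cases}a,&v\le-a,\\ -\ln(2-e^{v+a})-v,&-a\le v\le0,\\ b,&v\ge0.\end{cases}\tag{A.1}$$
The function $D$ is continuous, and $D'(v)\ge e^{v+a}-1\ge v+a$ on $(-a,0)$. Hence $D$ is nondecreasing, with values in $[a,b]$. This gives $Y_j-Y_i\le bN^--aN^+$, which is (a). Both displacements are nondecreasing in $v$, and $y'\ge2$, which gives (b). Integrating the bound on $D'$ gives (c). $\square$

The map $T$ in (4.2) is continuous and nondecreasing, and $T(\xi+1)=T(\xi)+1$. Every such map has a rotation number $\theta_T$ satisfying
$$|T^k(\xi)-\xi-k\theta_T|\le1\qquad(\xi\in\mathbb R,\ k\ge0);\tag{A.2}$$
see [1, Chapter 3]. Define
$$s(\alpha)=\frac{(\beta-1)^2}{\beta}\sum_{k\ge1}\lfloor k\alpha\rfloor\beta^{-k},$$
so that $\theta=\sup\{\alpha\ge0:s(\alpha)\le q\}$.

**LEMMA A.1.** *If $s(\alpha)\le q$, then $\theta_T\ge\alpha$, and if $s(\alpha)\ge q$, then $\theta_T\le\alpha$. Consequently $\theta_T=\theta\le1/\lfloor1/\rho\rfloor$.*

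*Proof.* Put
$$h(v)=(1-1/\beta)\sum_{k\ge0}\big(\lfloor v+k\alpha\rfloor-\lfloor k\alpha\rfloor\big)\beta^{-k}.$$
Then $h(0)=0$ and $h(v+1)=h(v)+1$. For $v\in[0,1)$ we have $0\le h(v)\le1/\beta$, and shifting the index gives $h(v+\alpha)=\beta h(v)+s(\alpha)$. Therefore, for every $v$,
$$T(h(v))=h(v+\alpha)+q-s(\alpha).$$
By monotonicity of $T$, we have $T^k(0)\ge h(k\alpha)$ if $s(\alpha)\le q$, and the reverse inequality if $s(\alpha)\ge q$. Dividing by $k$ proves the two implications, and hence $\theta_T=\theta$.

For an integer $d\ge1$, $s(1/d)=(\beta-1)/(\beta^d-1)$. This is at least $q$ exactly when $\beta^d\le p/q$, that is, when $d\le1/\rho$. $\square$

*Proof of Theorem* 4.1. Use the coordinate $\xi=(u-q)/(p-q)$ on $[q,p]$. A correct response maps $[q,p]$ into itself and acts by
$$\xi\mapsto\beta\xi+q-\mathbb 1\{\xi\ge1/2\}.\tag{A.3}$$
The response is $+1$ exactly when $\xi\ge1/2$, or equivalently when $\beta\xi+q\ge1$.

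(a) By (A.2), $\tilde H(\xi)=\liminf_k(T^k(\xi)-k\theta)$ is finite. It is nondecreasing and satisfies $\tilde H(\xi+1)=\tilde H(\xi)+1$ and $\tilde H\circ T=\tilde H+\theta$.

Define $H(u)=\tilde H(\xi)$ on $[q,p]$ and $H(u)=H(p)$ for $u>p$. For $u<q$, define $H(u)=H(\beta u)-\theta$ recursively. Then
$$H(\beta u)=H(u)+\theta\qquad(0<u\le1/2).\tag{A.4}$$
This identity extends the monotonicity of $H$ from $[q,1]$ to $(0,1]$.

Write $u=F_k(x)$. It suffices to show that
$$H(\varphi_{Z_k}(u))+\mathbb 1\{Z_k=+1\}-H(u)$$
is at least $\theta$ for a correct response and at least $0$ for a lie. There are four cases.

- For a correct response $-1$, this is (A.4).
- For a correct response $+1$ with $u\le p$, it follows from (A.3) and $\beta\xi+q\ge T(\xi)$. The case $u>p$ follows from $u=p$ by monotonicity.
- For a lie $-1$, it follows from $\varphi_-(u)\ge u$.
- For a lie $+1$, we have $u<1/2$ and $\varphi_+(u)=2qu$. The least integer $d$ with $2q\beta^d\ge1$ is $\lceil b/a\rceil\le\lfloor1/\rho\rfloor$. By (A.4) and Lemma A.1, $H(u)\le H(2qu)+d\theta\le H(2qu)+1$.

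(b) The closed set $E=[0,1/\beta]+\mathbb Z$ satisfies $T(E)=\mathbb R$. Taking successive preimages and translating by an integer, we find points of $[0,1/\beta]$ whose orbits stay in $E$ for any prescribed finite time. By compactness, some $\xi_0\in[0,1/\beta]$ has its whole orbit in $E$.

Let $x_0=q+(p-q)\xi_0$. By (A.3), under correct responses the coordinate of $F_k(x_0)$ is the fractional part of $T^k(\xi_0)$, and $N^+=\lfloor T^k(\xi_0)\rfloor$ on $[0,k]$. Now apply (A.2). $\square$

*Proof of Proposition* 4.2. The upper bound follows from Lemma A.1 and $\rho<1/2$. For the lower bound, consider the truthful run for $x_0$ and write $u_i=F_i(x_0)\in[q,p)$. At each response $+1$ put $e_i=\ln(\varphi_+(u_i)/(2qu_i))\ge0$. Telescoping $\ln u_i$ and using Theorem 4.1(b) gives
$$\sum_{i<k:\,Z_i=+1}e_i=\gamma(\theta-\rho)k+O(1).$$
Thus $\theta\ge\rho$.

If $\theta=\rho$, then $e_i\to0$, so $u_i\to1/2$ along the responses $+1$. Consecutive such responses are a bounded distance $d$ apart, because $u_i\ge q$, and they satisfy $u_{i+d}=\beta^{d-1}\varphi_+(u_i)$. Passing to a subsequence with constant $d$ gives $q\beta^{d-1}=1/2$, that is, $1/\rho=d$. Conversely, if $1/\rho$ is an integer, the two bounds on $\theta$ coincide. Finally, $1/\rho=d$ means $\beta^d-2\beta^{d-1}+1=0$, where $d\ge3$. Dividing by $\beta-1$ gives the multinacci equation of degree $d-1$.

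By (A.2), $\theta$ is the uniform limit of the continuous functions $p\mapsto T^k(0)/k$. If $\beta\le\sqrt2$, then $T(q)=q(1+\beta)\in[1/\beta,1)$. Hence $T^2(q)=q+1$ and $\theta=1/2$.

For the last claim, suppose that $\theta$ is nonconstant on an interval. Choose $p_1,p_2$ in it and a rational $\alpha$ with $\theta(p_1)<\alpha<\theta(p_2)$. The values $s(\alpha-)<s(\alpha)$ depend continuously on $p$. Both exceed $q$ at $p_1$, and both are below $q$ at $p_2$. At some intermediate $p$ their average equals $q$. Then $s(\alpha-)<q<s(\alpha)$ in a neighborhood of that $p$, where Lemma A.1 gives $\theta=\alpha$. $\square$
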